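\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dm}{\delta_{max}}
\newcommand{\rev}{P^{\leftarrow}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{claim}{\emph{Claim}}

\begin{document}
\title{Every I.I.D. Utility-Delay Tradeoff Holds Under Finite Markov Dynamics: The Exact Price of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact price of Markov memory in stochastic network optimization. Suppose that the network state follows a finite ergodic Markov chain. We show that any policy for i.i.d.\ states with the same marginal can be converted into a causal policy for the chain. The new policy has exactly the same average cost, and its backlog is at most $M$ times larger, up to an additive constant. Here $M$ is any number above $M^*$, the supremum of the ratio of relative entropy to the Donsker--Varadhan rate function of the chain. No factor below $M^*$ works for all networks, even among those with one queue. The result needs no assumption on the topology, on convexity, or on the shape of the tradeoff. It remains true when the i.i.d.\ process is replaced by any chain with positive transition probabilities. Hence all such chains with a common stationary law have optimal tradeoffs of the same order, and reversing time leaves the tradeoff unchanged to first order. For reversible chains with nonnegative spectrum, $M^*$ is a hypercontractivity constant, which we evaluate for any number of independent ON/OFF processes. The proof rests on an online martingale coupling between two Markov chains.
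\end{abstract}

\begin{IEEEkeywords}
Queueing, Stochastic Optimization, Markov Dynamics, Convex Order, Large Deviations
\end{IEEEkeywords}

\section{Introduction}
In this paper, we determine how much time correlation can worsen the utility-delay tradeoff of a stochastic network. The setting is the general one of Huang and Neely \cite{HN}. A controller sees a random network state in each slot and picks an action, which determines a cost and the arrivals and service at every queue. Let $Q(\epsilon)$ be the least average backlog with which the average cost can be brought within $\epsilon$ of its optimum. The optimal cost depends only on the stationary law of the state. The curve $Q(\epsilon)$ depends on the dynamics as well, and this dependence is our subject.

Much of what is known about $Q(\epsilon)$ concerns i.i.d.\ states. Max-Weight gives $Q(\epsilon)=O(1/\epsilon)$ in general \cite{GNT}. Better orders hold under structural assumptions. Examples are the square-root law, which originates with Berry and Gallager \cite{BG} and was extended to multiuser downlinks in \cite{Nenergy}, and the logarithmic and poly-logarithmic tradeoffs of \cite{Nfast} and \cite{FQLA}. Recently, Qu and Varma \cite{QV} obtained matching square-root and logarithmic bounds for a memoryless single-server queue with controlled arrivals.

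For Markovian states, guarantees have been established one algorithm at a time. Analysis over frames of fixed length typically loses a logarithmic factor \cite{Nstab}. Huang and Neely \cite{HN} removed this loss for Max-Weight by computing the drift over return cycles, with constants given by moments of a return time. For finite chains and a locally polyhedral dual function, LIFO-Backpressure gives delay $O(\log^2(1/\epsilon))$ to all but a small fraction of the packets \cite{LIFO}. Outside queueing, a reduction that handles Markovian contexts in linear bandits appears in \cite{BHF}. These works leave two questions open. Does \emph{every} tradeoff that is achievable with i.i.d.\ states survive under Markov dynamics? If so, which parameter of the chain measures the loss?

We answer both questions for finite chains. Let $P$ and $P'$ be ergodic transition matrices with the same stationary law $\pi$, and let $P'$ have positive entries. The main case is that $P'$ is i.i.d. Let $I_P$ and $I_{P'}$ be the large deviation rate functions of their empirical measures, and put
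\begin{equation}
M^*(P,P')=\sup_{\nu\neq\pi}\frac{I_{P'}(\nu)}{I_P(\nu)}.\label{eq:Mstar}
\end{equation}
We prove that for each $M>M^*(P,P')$, every network satisfies
\[
Q_P(\epsilon)\le M\,Q_{P'}(\epsilon)+O(1)\qquad\text{uniformly in }\epsilon>0,
\]
and that for each $M<M^*(P,P')$ some single-queue network violates this bound. The same $\epsilon$ appears on both sides, and neither curve needs to be known. To our knowledge, no comparison valid for all networks was previously available, with any constant. The parameter $M^*$ differs from the return, relaxation and mixing times. For lazy reversible chains compared with i.i.d.\ states, it has the order of the inverse log-Sobolev constant.

The main step is a simulation theorem. While watching the real chain, one can generate an exact copy of the reference chain, slowed down by the factor $M$, whose scaled state counts match the real counts in conditional mean up to a \emph{bounded} error. Its proof compares empirical measures in the multivariate convex order. The closest results we know compare sums of many i.i.d.\ variables in first-order stochastic dominance \cite{AN}, \cite{Fritz}, or repeated binary experiments in the Blackwell order \cite{MPST}. The idea that strict large deviation inequalities can force an exact ordering of large samples comes from these works. We also use Strassen's coupling theorem \cite{Strassen} and an intertwining argument in the style of Rogers and Pitman \cite{RP}. Tracking mixed actions by discrete ones with bounded error is a known device; see, e.g., \cite{VL}.

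Sections \ref{sec:not} and \ref{sec:model} give the notation and the model. Section \ref{sec:alg} states the simulation theorem and describes the conversion of policies. Section \ref{sec:perf} proves the comparison and its converse. Section \ref{sec:eval} evaluates $M^*$, and Section \ref{sec:split} gives a simpler conversion with a larger factor and no additive term.

\section{Notations}\label{sec:not}
Functions and measures on the state space $\cS$ are treated as vectors, and $e_s$ is the unit vector of state $s$. The set of probability vectors is $\Delta$, and $\cH$ is the space of vectors whose entries sum to zero. We write $\nu\cdot h=\sum_s\nu_sh(s)$ and $x^+=\max[x,0]$. The symbols $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_{p,\pi}$ denote the inner product of $L^2(\pi)$ and the norm of $L^p(\pi)$. For symmetric matrices, $\preceq$ is the semidefinite order. Logarithms are natural.

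\section{System Model}\label{sec:model}
We use the model of \cite{HN}, with $r\ge1$ queues and slots $t=0,1,2,\dots$

\subsection{Network State}
The state $S(t)$ is an irreducible aperiodic Markov chain on $\cS$ with transition matrix $P$, started from its stationary law $\pi$. Except in Section \ref{sec:split}, $\cS$ is finite and $|\cS|\ge2$. Chains that are compared always have the same $\pi$. We call a chain \emph{positive} if all its transition probabilities are positive. The matrix $\Pi$, all of whose rows equal $\pi$, is positive and describes i.i.d.\ states. The time reversal of $P$ is $\rev(s,s')=\pi_{s'}P(s',s)/\pi_s$.

\subsection{The Cost, Traffic, and Service}
In state $s$ the controller takes an action $x\in\mathcal{X}^{(s)}$. This produces a cost $f(s,x)\in[-\dm,\dm]$, and arrivals $A_j(s,x)\in[0,\dm]$ and service $\mu_j(s,x)\in[0,\dm]$ at queue $j$. Their values in slot $t$ are written $f(t)$, $A_j(t)$ and $\mu_j(t)$. Arrivals may come from other queues, and no convexity is assumed. A \emph{network} is a choice of these sets and functions that satisfies the slackness condition of \cite{HN}: for some random actions $x_s\in\mathcal{X}^{(s)}$, the inequalities
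\begin{equation}
\sum_s\pi_s\E\big[A_j(s,x_s)-\mu_j(s,x_s)\big]\le0,\qquad j=1,\dots,r,\label{eq:feas}
\end{equation}
all hold strictly.

\subsection{Queueing, Average Cost, and the Optimal Tradeoff}
The queues start empty and obey
\begin{equation}
q_j(t+1)=[q_j(t)-\mu_j(t)]^++A_j(t).\label{eq:queue}
\end{equation}
A \emph{policy} chooses the action of slot $t$ from $S(0),\dots,S(t)$ and an independent random seed. This covers rules that use the backlogs. Its average cost and average backlog are
\[
f_{av}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E f(t),\qquad
\overline q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{j=1}^r\E q_j(t).
\]
As in \cite{HN}, backlog is our measure of delay. Let $f^*$ be the infimum of $\sum_s\pi_s\E f(s,x_s)$ subject to (\ref{eq:feas}). It is the optimal cost of policies with $\overline q<\infty$ \cite[Appendix A]{HN}, and it depends on $P$ only through $\pi$. The \emph{optimal tradeoff} is
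\[
Q_P(\epsilon)=\inf\{\overline q:\ \text{the policy has } f_{av}\le f^*+\epsilon\text{ under }P\}.
\]
For finite $\cS$, it is finite for all $\epsilon>0$ by \cite[Theorem 2]{HN}.

\section{The Simulation Theorem and the Replay Algorithm}\label{sec:alg}
We begin with the rate functions in (\ref{eq:Mstar}). We then state the simulation theorem and use it to convert policies.

For $h\in\R^{\cS}$, let $\Lambda_P(h)$ be the logarithm of the spectral radius of the matrix $(P(s,s')e^{h(s')})$. The Donsker--Varadhan rate function is
\[
I_P(\nu)=\sup_h\{\nu\cdot h-\Lambda_P(h)\},\qquad\nu\in\Delta.
\]
In particular $I_\Pi(\nu)=\sum_s\nu_s\log(\nu_s/\pi_s)$. Transposition and a diagonal similarity show that $\Lambda_{\rev}=\Lambda_P$. In (\ref{eq:Mstar}), $\nu$ ranges over $\Delta$, and a ratio with infinite denominator is zero.

Let $L_n=\frac1n\sum_{t=1}^ne_{S(t)}$ and $\Sigma_P=\nabla^2\Lambda_P(0)$. The following standard facts hold from every initial state. They follow from Perron--Frobenius theory and the G\"artner--Ellis theorem \cite[Sections 2.3 and 3.1]{DZ}.
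\begin{enumerate}
\item[(F1)] $\Lambda_P$ is convex and analytic, $\nabla\Lambda_P(0)=\pi$, and $\Lambda_P(h+c)=\Lambda_P(h)+c$ for constants $c$. For $h$ in a bounded set, $\log\E e^{nL_n\cdot h}=n\Lambda_P(h)+O(\|h\|)$ uniformly in $n$.
\item[(F2)] $L_n$ satisfies the large deviation principle with speed $n$ and rate function $I_P$.
\item[(F3)] $\sqrt n(L_n-\pi)$ converges, with all its moments, to $N(0,\Sigma_P)$. If $\rho_n\to\infty$ and $\rho_n=o(\sqrt n)$, then $\sqrt n(L_n-\pi)/\rho_n$ satisfies the large deviation principle with speed $\rho_n^2$ and rate function $x\mapsto\sup_h\{x\cdot h-\frac12h^T\Sigma_Ph\}$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
Let $P'$ be positive. Then $I_{P'}$ is bounded on $\Delta$, $\Sigma_{P'}$ is positive definite on $\cH$, $I_P(\nu)>0$ for $\nu\ne\pi$, and $M^*(P,P')<\infty$. A number $M>0$ satisfies $M\ge M^*(P,P')$ if and only if
\begin{equation}
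\Lambda_P(h)\le\Lambda_{P'}(Mh)/M\qquad\text{for all }h.\label{eq:dual}
\end{equation}
In that case $\Sigma_P\preceq M\Sigma_{P'}$.
\end{lemma}
\begin{IEEEproof}
Let $p_{min}$ be the least entry of $P'$. The spectral radius of a nonnegative matrix is at least each diagonal entry. Hence $\Lambda_{P'}(h)\ge\max h+\log p_{min}$, and $I_{P'}\le\log(1/p_{min})$.

Given the states of the $P'$ chain at even times, those at odd times are independent, and each takes every value with probability at least $p_{min}^2$. So the variance of $nL_n\cdot h$ grows linearly for nonconstant $h$, and $\Sigma_{P'}$ is positive definite on $\cH$. Therefore $I_{P'}(\nu)=O(\|\nu-\pi\|^2)$ near $\pi$, and by boundedness on all of $\Delta$. Taking $h$ to be a small multiple of $\nu-\pi$ gives $I_P(\nu)\ge c\|\nu-\pi\|^2$ with $c>0$. Thus $M^*<\infty$.

Finally, (\ref{eq:dual}) is the convex conjugate form of $I_P\ge I_{P'}/M$. Expanding it to second order at $h=0$ gives the last assertion.
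\end{IEEEproof}

Let $\cF$ be the $\sigma$-field generated by the whole real state sequence, and let $N(t)=\sum_{u<t}e_{S(u)}$ be its vector of counts.

\begin{thm}\label{thm:sim}
Let $P'$ be positive and let $M>M^*(P,P')$ be rational. There are positive integers $m$ and $n=Mm$, a constant $D$, and a process $S'(k)$, $k\ge0$, defined jointly with $S(t)$, with the following properties.
\begin{enumerate}
\item[(i)] $S'$ is a stationary Markov chain with transition matrix $P'$.
\item[(ii)] For every $b$, the conditional law of $S'(0),\dots,S'(bm-1)$ given $\cF$ depends only on $S(0),\dots,S(bn)$.
\item[(iii)] With $N'(k)=\sum_{l<k}e_{S'(l)}$, we have almost surely
\[
\big\|M\,\E[N'(bm)\mid\cF]-N(bn)\big\|_\infty\le D\qquad\text{for all }b\ge0.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix A.
\end{IEEEproof}

Both the exactness in (i) and the uniformity in (iii) matter. Any error that recurs at a positive rate can change the average cost by a fixed amount, which would exceed $\epsilon$ once $\epsilon$ is small.

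Now take any network and any policy $\Psi'$. Running $\Psi'$ on $S'$, with an independent seed, gives a \emph{virtual network} with backlogs $q'_j(k)$. Describe the effect of an action by
\[
w(s,x)=\big(f,\,A_1-\mu_1,\dots,A_r-\mu_r\big)(s,x)\in[-\dm,\dm]^{r+1}.
\]
Write $w(t)$ and $w'(k)$ for the effects of the real and virtual actions. The following policy averages the virtual actions and plays them back when the matching states occur.

\underline{\emph{Replay:}} For every state $s$, keep an account $(c_s,z_s)\in\R\times\R^{r+1}$. Start it at $\bar c\,(1,w(s,x))$, where $\bar c=n+D+r+2$ and $x\in\mathcal{X}^{(s)}$ is arbitrary. In slot $t$, after observing $S(t)$, do the following.
\begin{enumerate}
\item If $t=bn$ with $b\ge1$, add to each account $(c_s,z_s)$ the vector
\[
M\,\E\Big[\sum_{k=(b-1)m}^{bm-1}1_{\{S'(k)=s\}}\,(1,w'(k))\ \Big|\ \cF\Big].
\]
\item For $s=S(t)$, write $(c_s,z_s)=\sum_{i=1}^{r+2}\vartheta_i\,(1,w(s,x_i))$ with $\vartheta_i\ge0$ and $x_i\in\mathcal{X}^{(s)}$. Take an action $x_i$ with $\vartheta_i\ge1$, and subtract $(1,w(s,x_i))$ from the account.
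\end{enumerate}

\section{Performance of Replay under Markovian Dynamics}\label{sec:perf}
This section contains the two main results. The first bounds the performance of Replay. The second shows that no policy can improve on its factor in general.

\begin{thm}\label{thm:main}
Let $P'$ be positive and let $M>M^*(P,P')$ be rational. There is a constant $C$, depending only on $P$, $P'$ and $M$, such that the following holds for every network and every policy $\Psi'$. Let $f'_{av}$ and $\overline q'$ be the average cost and backlog of $\Psi'$ under $P'$. Then Replay is a well defined policy, and under $P$ it achieves
\begin{align}
f_{av}&=f'_{av},\label{eq:cost}\\
q_j(t)&\le M\,\E\big[q'_j(\lfloor t/M\rfloor)\mid\cF\big]+Cr\dm\qquad\text{a.s., for all }j,t,\label{eq:path}\\
\overline q&\le M\overline q'+Cr^2\dm.\label{eq:avg}
\end{align}
Consequently,
\begin{equation}
Q_P(\epsilon)\le M\,Q_{P'}(\epsilon)+Cr^2\dm\qquad\text{for all }\epsilon>0.\label{eq:curve}
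\end{equation}
\end{thm}

Inequality (\ref{eq:curve}) extends to real $M>M^*$ by choosing a rational number in between. By Jensen's inequality, (\ref{eq:path}) also transfers bounds on higher moments and exponential moments of the backlog, as well as deterministic buffer bounds. We stress that the theorem concerns achievable performance. Unlike Max-Weight, Replay uses the transition probabilities. We do not claim that it is computationally efficient, and the proof gives no explicit value of $C$.

\begin{IEEEproof}(Theorem \ref{thm:main})
By Theorem \ref{thm:sim}(ii), the deposit in Step 1 is a function of the states already observed. Fix $t$ and put $b=\lfloor t/n\rfloor$. Just before Step 2 of slot $t$, Theorem \ref{thm:sim}(iii) gives
\[
c_s=\bar c+M\E[N'_s(bm)\mid\cF]-N_s(t)\in[\,r+2,\ \bar c+D\,].
\]
Each account stays in the convex cone generated by the vectors $(1,w(s,x))$, $x\in\mathcal{X}^{(s)}$. Indeed, a deposit is the mean of a bounded random vector in this finite-dimensional cone, and a withdrawal leaves all coefficients nonnegative. By Carath\'eodory's theorem, the representation in Step 2 exists. Its $r+2$ coefficients sum to $c_s\ge r+2$, so one of them is at least $1$. Thus Replay is well defined.

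Total withdrawals minus total deposits equal the initial balance minus the current balance. Since $\|z_s\|_\infty\le c_s\dm$, this gives
\begin{equation}
\Big\|\sum_{u<t}w(u)-M\,\E\Big[\sum_{k<bm}w'(k)\,\Big|\,\cF\Big]\Big\|_\infty\le C_0\dm,\qquad C_0=|\cS|(2\bar c+D).\label{eq:track}
\end{equation}

(Part A: Utility) Take expectations in the first coordinate of (\ref{eq:track}) and divide by $t$. The virtual states have law $P'$, the costs are bounded, and $Mbm/t\to1$. This proves (\ref{eq:cost}).

(Part B: Backlog) Let $Y_j(t)=\sum_{u<t}[A_j(u)-\mu_j(u)]$, and define $Y'_j(k)$ likewise. Equation (\ref{eq:queue}) says that $q_j(t+1)=\max[q_j(t)+A_j(t)-\mu_j(t),\,A_j(t)]$. Iterating it in the two networks yields
\[
q_j(t)\le\dm+\max_{u\le t}\,[Y_j(t)-Y_j(u)],\qquad Y'_j(k)-Y'_j(l)\le q'_j(k)\quad(l\le k).
\]
Apply (\ref{eq:track}) at the times $t$ and $u\le t$. We obtain
\[
Y_j(t)-Y_j(u)\le M\E\big[Y'_j(bm)-Y'_j(\lfloor u/n\rfloor m)\mid\cF\big]+2C_0\dm\le M\E[q'_j(bm)\mid\cF]+2C_0\dm.
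\]
A backlog changes by at most $\dm$ per slot. Hence, whenever $bn\le t<(b+1)n$ and $bm\le k<(b+1)m$,
\begin{equation}
q_j(t)\le M\E[q'_j(k)\mid\cF]+(2C_0+n+1)\dm.\label{eq:block}
\end{equation}
Here $2C_0+n+1\le Cr$ for a constant $C$ that depends only on $n$, $D$ and $|\cS|$. The choice $k=\lfloor t/M\rfloor$ gives (\ref{eq:path}).

Next take expectations in (\ref{eq:block}), sum over $j$, average over $t$ and $k$ within block $b$, and then average over blocks. Backlogs are nonnegative, so their upper time averages can be computed along block boundaries. This gives (\ref{eq:avg}). Since $f^*$ is the same under $P$ and $P'$, (\ref{eq:curve}) follows.
\end{IEEEproof}

\begin{thm}\label{thm:conv}
Let $P'$ be positive and $0<M<M^*(P,P')$. There is a network with one queue for which $Q_{P'}(\epsilon)=\Theta(\log(1/\epsilon))$ and
\[
\liminf_{\epsilon\to0}\frac{Q_P(\epsilon)}{Q_{P'}(\epsilon)}>M.
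\]
\end{thm}
\begin{IEEEproof}
The argument is of effective bandwidth type \cite{GW}. Choose $\nu\ne\pi$ with $I_{P'}(\nu)>MI_P(\nu)$, and then $h$ with $\nu\cdot h-\Lambda_{P'}(h)>MI_P(\nu)$. After adding a constant to $h$, we have
\[
\pi\cdot h\le\Lambda_{P'}(h)<0,\qquad\nu\cdot h>MI_P(\nu)>0.
\]
Put $a=\|h\|_\infty$. The network has actions $x\in[0,a]$ and
\begin{equation}
f(s,x)=x,\qquad A(s,x)=a,\qquad\mu(s,x)=a+h(s)+x.\label{eq:example}
\end{equation}
The action $x=a$ verifies slackness, and $f^*=-\pi\cdot h$. Let $\omega(t)=[\mu(t)-q(t)]^+\le3a$ be the wasted service. Then
\begin{equation}
q(t+1)=q(t)-h(S(t))-x(t)+\omega(t).\label{eq:waste}
\end{equation}
If $\overline q<\infty$, bounded increments imply $\E q(t)=O(\sqrt t)$. Summing (\ref{eq:waste}) then shows that $f_{av}-f^*$ is the upper time average of $\E\omega(t)$.

(Part A: Upper bound under $P'$) For $\beta\ge a$, use $x(t)=[q(t)-h(S(t))-\beta]^+$. By induction $q(t)\le\beta$ and $x(t)\le a$. The deficit $y(t)=\beta-q(t)$ satisfies $y(0)=\beta$ and $y(t+1)\le[y(t)+h(S(t))]^+$. Service is wasted only if $y(t)+h(S(t))>\beta-a$. In that case, either the sum of $h(S(u))$ over $0\le u\le t$ exceeds $-a$, or its sum over some interval ending at $t$ exceeds $\beta-a$. By (F1) and the Chernoff bound,
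\[
\Pr\{\omega(t)>0\}\le O\big(e^{t\Lambda_{P'}(h)}\big)+O(e^{-\beta})\sum_{k\ge1}e^{k\Lambda_{P'}(h)}.
\]
So $f_{av}-f^*=O(e^{-\beta})$, and $Q_{P'}(\epsilon)\le\log(1/\epsilon)+O(1)$.

(Part B: Lower bound under $P$) Fix $0<\zeta<\nu\cdot h$. By (F2), there is $k_0$ such that for $k\ge k_0$ the event
\[
\sum_{u=t}^{t+k-1}h(S(u))\ge k(\nu\cdot h-\zeta)
\]
has probability at least $e^{-k(I_P(\nu)+\zeta)}$, given any history up to slot $t$. Take a policy with $f_{av}\le f^*+\epsilon$ and $\overline q<\infty$. Let $k\ge k_0$ be the least integer with $k(\nu\cdot h-\zeta)\ge(1+\zeta)\overline q+1$.

By Markov's inequality, the lower time average of $\Pr\{q(t)\le(1+\zeta)\overline q\}$ is at least $\zeta/(1+\zeta)$. When both events occur, (\ref{eq:waste}) forces $\sum_{u=t}^{t+k-1}\omega(u)\ge1$. Averaging over $t$ gives
\[
k\epsilon\ge\frac{\zeta}{1+\zeta}\,e^{-k(I_P(\nu)+\zeta)}.
\]
Thus $k\ge(1-o(1))\log(1/\epsilon)/(I_P(\nu)+\zeta)$ as $\epsilon\to0$, uniformly over such policies. Letting $\zeta\to0$, we find
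\[
\liminf_{\epsilon\to0}\frac{Q_P(\epsilon)}{\log(1/\epsilon)}\ge\frac{\nu\cdot h}{I_P(\nu)}>M.
\]
Since $I_{P'}(\nu)<\infty$, the same argument under $P'$ gives $Q_{P'}(\epsilon)=\Omega(\log(1/\epsilon))$.
\end{IEEEproof}

\begin{coro}\label{cor:main}
Let $P'$ be positive. The following hold as $\epsilon\to0$.
\begin{enumerate}
\item[(a)] In every network, if $Q_{P'}$ stays bounded, so does $Q_P$. Over all other networks, the supremum of $\limsup Q_P(\epsilon)/Q_{P'}(\epsilon)$ equals $M^*(P,P')$.
\item[(b)] If $P$ is positive, then $1+Q_P(\epsilon)=\Theta(1+Q_\Pi(\epsilon))$ in every network.
\item[(c)] If $P$ is positive, then $Q_{\rev}(\epsilon)/Q_P(\epsilon)\to1$ in every network in which $Q_P$ is unbounded.
\item[(d)] If $P$ and $P'$ are reversible and $\langle v,Pv\rangle_\pi\le\langle v,P'v\rangle_\pi$ for all $v$, then $M^*(P,P')\le1$.
\end{enumerate}
\end{coro}
\begin{IEEEproof}
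The curves are monotone in $\epsilon$, so (a) follows from Theorems \ref{thm:main} and \ref{thm:conv}. For (b) and (c), apply Theorem \ref{thm:main} in both directions and recall that $I_{\rev}=I_P$. For reversible $P$, the Rayleigh formula gives
\begin{equation}
e^{\Lambda_P(h)}=\max_{\|u\|_{2,\pi}=1}\langle e^{h/2}u,\,P(e^{h/2}u)\rangle_\pi.\label{eq:ray}
\end{equation}
So the hypothesis of (d) implies (\ref{eq:dual}) with $M=1$.
\end{IEEEproof}

Thus every i.i.d.\ achievability result in this model holds, with the same order, under every finite ergodic chain. Every i.i.d.\ lower bound on the growth of $Q$ holds under every positive chain. Part (c) holds although policies are causal and the two chains may offer quite different predictions of the future. Part (d) applies to $P=e^{aG}$ and $P'=e^{bG}$, where $G$ is an irreducible reversible generator and $a\ge b>0$. So, to first order, faster reversible modulation never hurts an optimally controlled network. This is an asymptotic analogue of the monotonicity that Ross \cite{Ross} conjectured for uncontrolled queues, and of Peskun's ordering \cite{Peskun}.

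\section{Evaluating the Price of Memory}\label{sec:eval}
We now compute $M^*(P)=M^*(P,\Pi)$ for reversible chains, using classical tools from the theory of hypercontractivity \cite{DSC}, \cite{OD}. Let $\mathcal{E}(v)=\langle v,v-Pv\rangle_\pi$. The log-Sobolev constant $\alpha$ is the infimum of $\mathcal{E}(\sqrt{\nu/\pi})/I_\Pi(\nu)$ over $\nu\neq\pi$.

\begin{thm}\label{thm:eval}
Let $P,P_1,\dots,P_N$ be reversible with nonnegative eigenvalues.
\begin{enumerate}
\item[(a)] $M^*(P)$ is the least $M\ge1$ such that $\langle v,Pv\rangle_\pi\le\|v\|_{p,\pi}^2$ for all $v$, where $p=2M/(M+1)$.
\item[(b)] For independent components, $M^*(P_1\otimes\dots\otimes P_N)=\max_iM^*(P_i)$.
\item[(c)] If $\cS=\{0,1\}$ and $\lambda$ is the second eigenvalue, then
\[
M^*(P)=\frac{\log(\pi_0/\pi_1)}{\log(P(0,0)/P(1,1))}\quad\text{if }\pi_0\ne\pi_1,\qquad M^*(P)=\frac{1+\lambda}{1-\lambda}\quad\text{if }\pi_0=\pi_1.
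\]
\item[(d)] If $P(s,s)\ge1/2$ for all $s$, then $1/(8\alpha)\le M^*(P)\le1/\alpha$.
\end{enumerate}
\end{thm}

Two examples separate $M^*$ from the usual parameters. For $N$ independent symmetric ON/OFF channels with $0<\lambda<1$, the price is $(1+\lambda)/(1-\lambda)$ for every $N$, although the additive constant may depend on $N$. In contrast, the mean return time used in \cite{HN} is $2^N$, and the mixing time has order $\log N$. For one channel with $\lambda=1/2$ and $\pi_1\to0$, the price grows like $\log_2(1/\pi_1)$, while the relaxation time and the total variation mixing time stay bounded.

\begin{IEEEproof}(Theorem \ref{thm:eval})
(a) Nonnegative eigenvalues give $\langle v,Pv\rangle_\pi\ge\langle v,\Pi v\rangle_\pi$. By (\ref{eq:ray}), $I_P\le I_\Pi$, so $M^*\ge1$. By (\ref{eq:dual}) and (\ref{eq:ray}), $M\ge M^*$ means that
\[
\langle e^{h/2}u,\,P(e^{h/2}u)\rangle_\pi\le\|e^{h/2}\|_{2M,\pi}^2\,\|u\|_{2,\pi}^2\qquad\text{for all }h,u.
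\]
As $1/p=1/2+1/(2M)$, this follows from the inequality in (a) and H\"older's inequality. Conversely, the choice $u=v^{p/2}$, $e^{h/2}=v^{1-p/2}$ gives the inequality in (a) for positive $v$. It extends to all $v$ by continuity and the bound $\langle v,Pv\rangle_\pi\le\langle|v|,P|v|\rangle_\pi$.

(b) The condition in (a) says that $P^{1/2}$ is a contraction from $L^p$ to $L^2$. Since $p\le2$, Minkowski's integral inequality shows that this property passes to tensor products. For the converse, use functions of one component.

(c) Here $P^{1/2}$ is the noise operator with correlation $\sqrt\lambda$. Let $\ell=|\log(\pi_0/\pi_1)|$ and $1/p+1/p'=1$. The sharp two-point inequality of Lata{\l}a and Oleszkiewicz \cite[Theorem 10.18]{OD} states that this operator is a contraction from $L^p$ to $L^2$ exactly when $\lambda\le\sinh(\ell/p')/\sinh(\ell/p)$. For $\ell=0$ the condition is Bonami's, $\lambda\le p-1$, which gives the second formula. For $\ell>0$ the condition rearranges to
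\[
\tanh\frac{\ell}{2M}\le\frac{1-\lambda}{1+\lambda}\,|\pi_0-\pi_1|=\frac{|P(0,0)-P(1,1)|}{P(0,0)+P(1,1)}.
\]
This is the same as $\ell/M\le|\log(P(0,0)/P(1,1))|$. The two logarithms in the first formula have the same sign, so that formula follows.

(d) It suffices to show $\mathcal{E}(\sqrt g)\le I_P(\nu)\le8\mathcal{E}(\sqrt g)$ for $g=\nu/\pi$. By continuity along segments we may take $g>0$. We use the standard formulas \cite[Section 3.1]{DZ}
\[
I_P(\nu)=\sup_{u>0}\sum_s\nu_s\log\frac{u(s)}{Pu(s)}=\min_{R:\,\nu R=\nu}\ \sum_{s,s'}\nu_sR(s,s')\log\frac{R(s,s')}{P(s,s')},
\]
where $R$ ranges over transition matrices. The choice $u=\sqrt g$ and the bound $-\log x\ge1-x$ give the lower estimate.

For the upper estimate, put $\chi(s,s')=[1-g(s')/g(s)]^+$. Take $R(s,s')=P(s,s')(1-\chi(s,s'))$ for $s'\ne s$, with the remaining mass on the diagonal. This matrix is reversible for $\nu$. Relative entropy is at most the chi-square divergence, so the relative entropy of row $s$ is at most
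\[
\sum_{s'}P(s,s')\chi(s,s')^2+\frac{\big(\sum_{s'}P(s,s')\chi(s,s')\big)^2}{P(s,s)}\le2\sum_{s'}P(s,s')\chi(s,s')^2.
\]
Here we used Cauchy--Schwarz and $1-P(s,s)\le P(s,s)$. Now multiply by $\nu_s$, use $g(s)\chi(s,s')^2\le4\big([\sqrt{g(s)}-\sqrt{g(s')}]^+\big)^2$, and sum over $s$.
\end{IEEEproof}

\section{An Explicit Conversion and Countable State Spaces}\label{sec:split}
At the cost of a larger factor, the conversion can be made explicit and the additive term removed. Classical blocking \cite{Yu} produces subsequences that are nearly independent. We show that twice as many subsequences can be made exactly i.i.d. In this section $\cS$ may be countable.

\begin{thm}\label{thm:split}
Suppose that $|P^\tau(s,s')-\pi_{s'}|\le\pi_{s'}/4$ for all $s,s'$. Then the slots can be assigned online to $2\tau$ streams so that the states within each stream are i.i.d.\ with law $\pi$. Running one copy of a policy on each stream preserves its i.i.d.\ average cost and multiplies its average backlog by at most $2\tau$. Hence $Q_P(\epsilon)\le2\tau\,Q_\Pi(\epsilon)$.
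\end{thm}
\begin{IEEEproof}
Each residue class of slots modulo $\tau$ carries a stationary chain with matrix $P^\tau=\Pi+G$. Here $\Pi G=G\Pi=0$ and $|G^k(s,s')|\le4^{-k}\pi_{s'}$ for $k\geq1$. With $I$ the identity matrix, define
\[
J=\tfrac12\Pi-G^2(I-2G)^{-1},\qquad W=P^\tau-J=\tfrac12\Pi+G(I-G)(I-2G)^{-1}.
\]
The entries of $G^2(I-2G)^{-1}$ are at most $\pi_{s'}/8$ in absolute value. So $J$ and $W$ are nonnegative, and their rows sum to $1/2$. Give each class two streams, and put its first slot in the first stream. On a transition $s\to s'$ within the class, keep the current stream with probability $J(s,s')/P^\tau(s,s')$, and switch otherwise.

Suppose that a stream has just received the state $s$. Given the past, the law of its next state is row $s$ of $J+W(I-J)^{-1}W$. We claim that this matrix is $\Pi$. It fixes constants, since $\frac12+\frac12\cdot2\cdot\frac12=1$. On bounded functions of $\pi$-mean zero, $I-J=(I-G)^2(I-2G)^{-1}$, and so $W(I-J)^{-1}W=G^2(I-2G)^{-1}=-J$. This proves the claim. The first state of the second stream has law $\pi(I-J)^{-1}W=\pi$. Hence both streams are i.i.d.

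Let each copy of the policy keep its own queues, updated only in its own slots. By (\ref{eq:queue}) and induction, each real backlog is at most the sum of the copies' backlogs. Given the past, every switching decision is a fair coin. Thus the number $K(T)$ of slots that a stream receives before time $T$ is binomial with mean $T/(2\tau)$, up to a bounded error. Replacing $K(T)$ by $\lfloor T/(2\tau)\rfloor$ changes the expected cost of the stream by $O(\sqrt T)$. So the average cost is preserved.

Given the past, the expected wait from one slot of a stream to its next is $2\tau$. Put $k_T=T/(2\tau)+T^{2/3}$. The expected total backlog of one copy, summed over real times $t<T$, is therefore at most
\[
2\tau\sum_{k\le k_T}\sum_j\E q'_j(k)+r\dm T^2\Pr\{K(T)>k_T\},
\]
where $q'$ is the backlog process of the policy under $\Pi$. The last term tends to zero by Hoeffding's inequality. Divide by $T$ and sum over the $2\tau$ streams.
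\end{IEEEproof}

On a countable space, the second moment condition on return times in \cite{HN} is not enough for such a comparison. Let the chain jump from $0$ to $k\ge0$ with probability proportional to $(k+1)^{-4}$, and move from $k\ge1$ to $k-1$. The condition of \cite{HN} holds, and $\pi_0>0.8$. Use the network (\ref{eq:example}) with $h(0)=-1$ and $h(k)=1$ for $k\ge1$. Then $\sum_s\pi_se^{h(s)}<1$, so Part A of the proof of Theorem \ref{thm:conv} gives $Q_\Pi(\epsilon)=O(\log(1/\epsilon))$.

Under $P$, an expected fraction at least $0.3$ of the slots have $S(t)=0$ and $q(t)\le2\overline q$. From such a slot the chain jumps into $[3\overline q+1,6\overline q+2]$ with probability $\Omega(\overline q^{\,-3})$. By (\ref{eq:waste}), that excursion wastes at least $\overline q$ units of service. So $f_{av}-f^*=\Omega(\overline q^{\,-2})$, and $Q_P(\epsilon)=\Omega(\epsilon^{-1/2})$.

\section*{Appendix A -- Proof of Theorem \ref{thm:sim}}
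The idea is to couple a block of $n$ real states with a block of $m$ virtual states. We add a bounded random correction to each count vector. The corrections equalize the conditional means, and they cancel between consecutive blocks. We show that for large $m$ the corrected virtual count dominates the corrected real count in convex order. This gives a martingale coupling for one block, which we then iterate.

\begin{IEEEproof}(Theorem \ref{thm:sim})
Define the Poisson corrections
\[
\xi(s)=\sum_{k\ge1}\big[(\rev)^k(s,\cdot)-\pi\big],\qquad\xi'(\sigma)=\sum_{k\ge1}\big[(P')^k(\sigma,\cdot)-\pi\big],
\]
which lie in $\cH$. Choose a simplex in $\cH$ that contains all the points $\xi(s)+M\xi'(\sigma)$ in its interior, and let $\cD$ be its vertex set. Barycentric coordinates give probability laws $\kappa(\cdot\mid s,\sigma)$ on $\cD$ with mean $\xi(s)+M\xi'(\sigma)$. All their probabilities are at least some $\kappa_0>0$. None of this depends on the block length.

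For $m$ such that $n=Mm$ is an integer, consider two laws.
\begin{itemize}
\item \emph{Input law.} The path $s_0,\dots,s_n$ is a stationary $P$ chain, $\sigma_0\sim\pi$ is independent of it, and given these, $d\sim\kappa(\cdot\mid s_0,\sigma_0)$. Put $L=\frac1n\sum_{t=0}^{n-1}e_{s_t}$ and $U=nL+d$.
\item \emph{Output law.} The path $\sigma_0,\dots,\sigma_m$ is a stationary $P'$ chain, $s_n\sim\pi$ is independent of it, and given these, $d'\sim\kappa(\cdot\mid s_n,\sigma_m)$. Put $L'=\frac1m\sum_{k=1}^{m}e_{\sigma_k}$ and $U'=nL'+d'$.
\end{itemize}
Under both laws, $(s_n,\sigma_0)$ has law $\pi\otimes\pi$. Until the end of Claim \ref{cl:convex}, we condition both laws on $(s_n,\sigma_0)=(s,\sigma)$. Then $s_{n-1},\dots,s_0$ are the first $n$ steps of a $\rev$ chain started at $s$. Splitting the two series after $n$ and $m$ terms, respectively, gives
\begin{equation}
\E U=n\pi+\xi(s)+M\xi'(\sigma)=\E U'.\label{eq:means}
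\end{equation}
Define the $\cH$-valued variables
\[
X=\sqrt m\,(L-\pi+d/n),\qquad X'=\sqrt m\,(L'-\pi+d'/n).
\]
By Lemma \ref{lem:basic}, we can give $\cH$ an inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$, for which $Z'\sim N(0,\Sigma_{P'})$ is a standard Gaussian. Choose $\theta\in(0,1)$ with $\theta^2M\ge M^*$. Then $\Sigma_P/M\preceq\theta^2\Sigma_{P'}$.

The terms $\sqrt m\,d/n$ and $\sqrt m\,d'/n$ vanish uniformly as $m\to\infty$. By (F3), $X$ converges to $Z\sim N(0,\Sigma_P/M)$ and $X'$ converges to $Z'$, with bounded second moments. Hence the sum $\gamma_m$ of the two Wasserstein-$1$ distances to these limits tends to zero. Also by (F3), the moderate deviation rate function of $X'$ is $|x|^2/2$, and that of $X$ is at least $|x|^2/(2\theta^2)$.

\begin{claim}\label{cl:tail}
For every $\zeta>0$ there is $R>0$ such that, for all $m\ge R$ and all closed convex sets $K\subset\cH$ containing $0$,
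\[
\Pr\{X\notin K,\ |X|>R\}\le\zeta\Pr\{X'\notin K\}.
\]
\end{claim}
\begin{IEEEproof}
Otherwise there is a sequence of triples $(R,m,K)$, with $m\ge R\to\infty$, along which the inequality fails. In particular $K\ne\cH$. Let $\rho$ be the distance from $0$ to the complement of $K$. A supporting hyperplane at a nearest boundary point gives a unit vector $e$ with
\[
\{x:|x|\le\rho\}\subset K\subset\{x:\langle e,x\rangle\le\rho\}.
\]
After passing to a subsequence, $e$ converges to some $e_\infty$ and one of three cases holds. In each case we show that $\Pr\{X\notin K,|X|>R\}/\Pr\{X'\notin K\}\to0$, which is a contradiction.

\emph{Case 1: $\rho$ is bounded.} The numerator is at most $\Pr\{|X|>R\}$, which tends to zero. The denominator is at least $\Pr\{\langle e,X'\rangle>\rho\}$, which stays away from zero by the central limit theorem.

\emph{Case 2: $\rho\to\infty$ and $\rho=o(\sqrt m)$.} The moderate deviation bounds give
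\[
\limsup\rho^{-2}\log\Pr\{|X|\ge\rho\}\le-\frac1{2\theta^2}<-\frac12\le\liminf\rho^{-2}\log\Pr\{\langle e,X'\rangle>\rho\}.
\]
For the last inequality, apply the lower bound for $X'/\rho$ to the open ball of radius $\beta/2$ around $(1+\beta)e_\infty$, and let $\beta\to0$.

\emph{Case 3: $\rho\ge c\sqrt m$ for some $c>0$.} The pair $(L,d)$ takes at most $(n+1)^{|\cS|}|\cD|$ values. So there is a value $(\nu_m,d_m)$ such that $\sqrt m(\nu_m-\pi+d_m/n)\notin K$ and
\begin{equation}
\Pr\{X\notin K\}\le e^{o(m)}\Pr\{L=\nu_m\}.\label{eq:num}
\end{equation}
The polytope $\{y:\lfloor m\nu_m\rfloor\le y\le\lceil m\nu_m\rceil,\ \sum_sy_s=m\}$ has integer vertices. Hence $\nu_m$ is a convex combination of empirical measures of $m$ points, each within $1/m$ of $\nu_m$ in every coordinate. As $K$ is convex, one of them, say $\nu'_m$, satisfies $\sqrt m(\nu'_m-\pi+d_m/n)\notin K$. Given any virtual path, $d'=d_m$ has probability at least $\kappa_0$. Therefore
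\begin{equation}
\Pr\{X'\notin K\}\ge\kappa_0\Pr\{L'=\nu'_m\}.\label{eq:den}
\end{equation}
Along a further subsequence, $\nu_m$ and $\nu'_m$ converge to some $\nu$ with $|\nu-\pi|\ge c$. By (F2) for $\rev$ and lower semicontinuity,
\begin{equation}
\limsup m^{-1}\log\Pr\{L=\nu_m\}\le-MI_P(\nu).\label{eq:ldup}
\end{equation}

For a lower bound on $\Pr\{L'=\nu'_m\}$, fix a small $\beta>0$. By (F2), the paths with $\sum_s|L'_s-\nu_s|<\beta$ have total probability at least $e^{-mI_{P'}(\nu)-o(m)}$. For large $m$, each of them can be turned into a path with $L'=\nu'_m$ by changing at most $\beta m$ entries. This multiplies its probability by at least $p_{min}^{2\beta m}$. Each resulting path arises from at most $\sum_{i\le\beta m}\binom mi|\cS|^i$ paths. The exponential rates of these two factors tend to zero with $\beta$. Thus
\begin{equation}
\liminf m^{-1}\log\Pr\{L'=\nu'_m\}\ge-I_{P'}(\nu).\label{eq:ldlow}
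\end{equation}
Since $\nu\ne\pi$ and $M>M^*$, Lemma \ref{lem:basic} gives $I_{P'}(\nu)<MI_P(\nu)$. So (\ref{eq:num})--(\ref{eq:ldlow}) show that the ratio tends to zero.
\end{IEEEproof}

\begin{claim}\label{cl:convex}
There is $m_0$ such that $\E\phi(X)\le\E\phi(X')$ for all $m\ge m_0$ and all convex $\phi:\cH\to\R$.
\end{claim}
\begin{IEEEproof}
By (\ref{eq:means}), we may subtract a supporting affine function and assume that $\phi\ge0=\phi(0)$. Take $\zeta=(1-\theta)/2$ and the corresponding $R$ of Claim \ref{cl:tail}. Apply that claim to the sets $\{\phi\le y\}$ and integrate over $y\ge0$. This gives
\begin{equation}
\E\big[\phi(X)1_{\{|X|>R\}}\big]\le\zeta\,\E\phi(X').\label{eq:outer}
\end{equation}

Let $\psi$ be the supremum of the affine functions that support $\phi$ at points of the ball $\{|x|\le R\}$. Let $\ell$ be the supremum of the norms of their gradients. Then $\psi$ is convex and $\ell$-Lipschitz, $0\le\psi\le\phi$, and $\psi=\phi$ on the ball. The vector $\theta Z'$ has the law of $Z$ plus an independent centered Gaussian. By Jensen's inequality and $\psi(0)=0$, we get $\E\psi(Z)\le\E\psi(\theta Z')\le\theta\,\E\psi(Z')$. It follows that
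\begin{equation}
\E\psi(X)\le\theta\,\E\phi(X')+\ell\gamma_m.\label{eq:inner}
\end{equation}

It remains to bound $\ell$. Let $g\ne0$ be a subgradient of $\phi$ at a point of the ball, and put $e=g/|g|$. Then $\phi(x)\ge|g|\,[\langle e,x\rangle-R]^+$ for all $x$. The number $c_R=\frac12\E[\langle e,Z'\rangle-R]^+$ is positive and does not depend on $e$. Once $\gamma_m\le c_R$, we have $\E\phi(X')\ge c_R|g|$, and hence $\ell\le\E\phi(X')/c_R$. Adding (\ref{eq:outer}) and (\ref{eq:inner}), we obtain
\[
\E\phi(X)\le\big(\theta+\zeta+\gamma_m/c_R\big)\,\E\phi(X').
\]
The factor does not depend on $\phi$, and it is at most $1$ for large $m$.
\end{IEEEproof}

Fix $m$ for which Claim \ref{cl:convex} holds for all of the finitely many pairs $(s,\sigma)$. Strassen's theorem \cite{Strassen} states that two integrable laws on a Euclidean space that are ordered by all convex functions admit a martingale coupling. So for each $(s,\sigma)$, the conditional laws of $U$ and $U'$ can be coupled with $\E[U'\mid U]=U$.

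Define a random map as follows. Given an input $(s_0,\dots,s_n,\sigma_0,d)$, draw $U'$ given $U$ from the coupling for $(s_n,\sigma_0)$. Then draw $(\sigma_1,\dots,\sigma_m,d')$ from the output law conditioned on $(s_n,\sigma_0,U')$. This map has two properties.
\begin{enumerate}
\item[(K1)] For every input of positive probability, the conditional mean of $U'$ is $U$.
\item[(K2)] If the input has the input law, then $(\sigma_0,\dots,\sigma_m,s_n,d')$ has the output law. The same holds when both laws are conditioned on $\sigma_0$.
\end{enumerate}

We now build $S'$, always using fresh randomness that is independent of $\cF$. Draw $S'(-1)\sim\pi$ and $d_0\sim\kappa(\cdot\mid S(0),S'(-1))$. For $b=0,1,\dots$, apply the map as follows:
\[
\big(S(bn),\dots,S(bn+n),\,S'(bm-1),\,d_b\big)\ \longmapsto\ \big(S'(bm),\dots,S'(bm+m-1),\,d_{b+1}\big).
\]
Each such input has positive probability under the input law, because $\pi$ and $\kappa$ are positive. Property (ii) holds by construction. Summing (K1) over the first $b$ blocks gives
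\[
M\,\E[N'(bm)\mid\cF]-N(bn)=\E[d_0-d_b\mid\cF].
\]
So (iii) holds with $D$ equal to the diameter of $\cD$ in the maximum norm.

To prove (i), let $\mathcal{G}_b$ be the $\sigma$-field generated by $S'(-1),\dots,S'(bm-1)$. We show by induction that
\begin{equation}
\Pr\{S(bn)=s,\ d_b=d\mid\mathcal{G}_b\}=\pi_s\,\kappa(d\mid s,S'(bm-1)).\label{eq:inv}
\end{equation}
This is true for $b=0$. Assume it for $b$. The virtual past and $d_b$ are functions of $S(0),\dots,S(bn)$ and of independent randomness. By (\ref{eq:inv}) and the Markov property of $S$, the input of block $b$ has, given $\mathcal{G}_b$, the input law conditioned on $\sigma_0=S'(bm-1)$. So (K2) applies conditionally on $\mathcal{G}_b$.

Two conclusions follow from the form of the output law. First, given $\mathcal{G}_b$, the new virtual block is a $P'$ chain started from $S'(bm-1)$. Second, given $\mathcal{G}_b$ and this block, $S(bn+n)$ has law $\pi$, and $d_{b+1}$ has the conditional law $\kappa(\cdot\mid S(bn+n),S'(bm+m-1))$. The second conclusion is (\ref{eq:inv}) for $b+1$. The first therefore holds for all $b$, and this is (i).
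\end{IEEEproof}

\end{document}
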